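\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Testing and Learning Quantum Junta Channels\\ with Noisy Idle Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum $k$-junta channel is the identity on all but $k$ of its $n$ qubits. Bao and Yao showed that such channels can be tested and learned with a number of queries independent of $n$. We determine how far this extends when every idle qubit instead undergoes a known single-qubit channel $\Lambda$. For $1\le k<n$, and in the trace distance between Choi states, we prove three results.
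\begin{enumerate}
\item For every fixed non-unitary $\Lambda$ and every small enough fixed distance, the query complexity of testing is $4^k\cdot 2^{(n-k)H}$ up to a factor $2^{O(\sqrt{n-k})}n^{O(1)}$, where $H>0$ is the entropy of the Choi state of $\Lambda$.
\item At a fixed distance $\vep$, testing takes $O(k)$ queries if the total noise on the idle qubits is at most $\vep^2/200$, and $\Omega(4^k/\sqrt k)$ queries if it is at least $32\vep$.
\item For fixed non-unitary $\Lambda$, fixed $k\ge2$ and small enough fixed error, learning takes $\Theta(\log n)$ queries.
\end{enumerate}
The lower bounds hold for adaptive algorithms with unlimited quantum memory. Our main tool is that such algorithms need $\Omega(M/(\delta^2\sqrt{\log M}))$ queries to tell a fair coin from a Haar-random two-outcome measurement of bias $\delta\le 1/2$ in even dimension $M$.
\end{abstract}

\section{Introduction}

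An operation on a quantum device is usually meant to touch only a few qubits, and one would like to check this without paying for the size of the device. Bao and Yao~\cite{BY23} showed how. They call an $n$-qubit channel a $k$-junta if it is the identity outside some $k$ qubits, and they test this property with $O(k)$ queries and learn such a channel with $O(4^k)$ queries. Little room is left in these bounds. The learner is optimal up to a factor $k$, and Bao, Gao and Yao~\cite{BGY26} recently showed that testing takes $\Theta(k/\log k)$ queries when $n\ge 2k$.

There is more room in the hypothesis. Idle qubits dephase and decay, so a device with no crosstalk at all may still be far from every junta. In this paper we ask whether the results of~\cite{BY23} survive the simplest kind of idle noise, namely noise that is independent, identical on all qubits, and known exactly.

Fix a single-qubit channel $\Lambda$. We call $\Phi$ a \emph{$(k,\Lambda)$-junta} if $\Phi=\Phi_T\otimes\Lambda^{\otimes T^c}$ for a set $T\subseteq[n]$ of size $k$ and a channel $\Phi_T$ on $T$. Let $v(\Phi)$ be the Choi state of $\Phi$, and let
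\[
\dist(\Phi,\Psi)=\tfrac12\norm{v(\Phi)-v(\Psi)}_1 .
\]
The papers~\cite{BY23,BGY26} use the Frobenius norm here. Under noise that norm shrinks the entire class of juntas to exponentially small diameter, which is why we replace it; see Section~\ref{sec:distance}. A tester has oracle access to $\Phi$. With probability at least $9/10$, it must accept if $\Phi$ is a $(k,\Lambda)$-junta and reject if $\Phi$ has distance at least $\vep$ from all of them. Let $Q=Q(n,k,\Lambda,\vep)$ be the least possible number of queries. We write $\lambda$ for the largest eigenvalue of $v(\Lambda)$ and $H$ for its von Neumann entropy in bits. The channel $\Lambda$ is unitary exactly when $\lambda=1$, or equivalently $H=0$.

Our first result gives the exact exponent of $Q$ for every non-unitary $\Lambda$.

\begin{theorem}[Testing with Noisy Idle Qubits]\label{thm:main}
Fix a non-unitary single-qubit channel $\Lambda$ and $0<\vep\le(1-\lambda)/64$. For all $1\le k<n$,
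\[
\log_2 Q=2k+(n-k)H\pm O\bigl(\sqrt{n-k}+\log n\bigr),
\]
where the implicit constant depends only on $\Lambda$ and $\vep$.
\end{theorem}

So any fixed amount of noise makes testing exponential in $n$. Even a single noisy idle qubit ($n=k+1$) raises the cost to $4^k$, up to factors polynomial in $k$. With $h$ the binary entropy, $H=h(p)$ for a phase flip of probability $p$, and $H=h(\gamma/2)$ for amplitude damping of strength $\gamma$.

Our second result locates the point at which efficient testing breaks down. We call $\eta=1-\lambda^{n-k}$ the \emph{total idle noise}. For weak Pauli noise it is the probability that some idle qubit suffers an error.

\begin{theorem}[Noise Threshold]\label{thm:threshold}
For every single-qubit channel $\Lambda$, all $1\le k<n$ and all $0<\vep\le1$, the following hold with absolute constants.
\begin{enumerate}
\item If $\eta\le\vep^2/200$, then $Q=O(k\log(2/\vep)/\vep^2)$.
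\item If $\eta\ge32\vep$, then $Q=\Omega(4^k/\sqrt k)$.
\end{enumerate}
\end{theorem}

The first part includes the noiseless case. The exponential cost is thus due to the noise, and the stronger distance alone does not cause it. Our third result shows that learning also becomes dependent on $n$, but only mildly. For fixed $k$, learning is now far cheaper than testing.

\begin{theorem}[Learning with Noisy Idle Qubits]\label{thm:learn}
Let $1\le k<n$. For every $\Lambda$, a $(k,\Lambda)$-junta can be learned to distance $\vep$, with probability $9/10$, from $2^{O(k)}\log n/\vep^2$ queries. If $\Lambda$ is not unitary and $\vep<(1-\lambda)/4$, at least $\log_2\binom{n-1}{k-1}-1$ queries are necessary.
\end{theorem}

\paragraph{Contributions}
\begin{enumerate}
\item We show that testing at every fixed distance is independent of $n$ precisely when the idle channel is unitary, and we find the exponent in all other cases.
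\item We construct channels with hidden crosstalk, in which one qubit reports a measurement of the environment of the others. They give all the lower bounds in Theorems~\ref{thm:main}--\ref{thm:learn}.
\item We prove a lower bound, nearly linear in the dimension, for detecting a random two-outcome measurement with adaptive and entangled queries (Theorem~\ref{thm:key}).
\end{enumerate}

\paragraph{Organization}
Sections~\ref{sec:rw} and~\ref{sec:tech} discuss earlier work and the proof ideas, and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:hidden} develops the tools for the lower bounds. Sections~\ref{sec:testing} and~\ref{sec:learning} treat testing and learning, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\subsection{Related Work}\label{sec:rw}

Quantum algorithms for Boolean juntas go back to At\i c\i\ and Servedio~\cite{AS07}. Chen, Nadimpalli and Yuen~\cite{CNY23} gave nearly optimal bounds for junta unitaries, \cite{BLY+25} gave tolerant testers for them, and \cite{BY23,BGY26} treated channels. In these works on unitaries and channels, a junta leaves its idle qubits untouched.

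The closest analogue of our problem concerns states. Bao and Escudero Guti\'errez~\cite{BEG24} study states that are maximally mixed outside $k$ qubits. For constant $k$ they show that learning takes $\Theta(\log n)$ copies while tolerant testing takes $\widetilde\Theta(2^n)$. Certifying a known state is also well understood, both in the worst case~\cite{OWr15,BOW19} and instance by instance~\cite{OWa25}. Lower bounds of this kind concern copies of a fixed state. They do not cover a tester that chooses the inputs to a channel.

For channels, Rosenthal, Aaronson, Subramanian, Datta and Gur~\cite{RAS+24} study certification in an average-case distance. Ghosh, Jackson and Datta~\cite{GJD26} prove that adaptive testers need $\Omega(d_{\rm in}d_{\rm out}/\vep^2)$ queries to certify the completely depolarizing channel in diamond distance. Their instance modifies a single input direction and moves the Choi state by only $O(\vep/d_{\rm in})$, so it is not far in our distance. Liu, Ye, Cai and Eisert~\cite{LYCE26} prove a birthday bound of $\Omega(\sqrt M)$ queries for detecting a Haar-random basis measurement in dimension $M$. A bound of that order would give only half of our exponent. Table~\ref{tab:rw} compares the results for junta channels.

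\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.4}
\caption{Junta channels at a small fixed distance. In the last row $\Lambda$ is fixed.}\label{tab:rw}
\begin{tabular}{llll}
\hline
Idle qubits & Norm & Testing & Learning\\
\hline
Identity & Frobenius & $O(k)$, $\Omega(\sqrt k)$ \cite{BY23} & $O(4^k)$, $\Omega(4^k/k)$ \cite{BY23}\\
 & & $\Theta(k/\log k)$ if $n\ge2k$ \cite{BGY26} & \\
$\eta\le\vep^2/200$ & trace & $O(k)$, \textbf{this work} & \\
Non-unitary $\Lambda$ & trace & $4^k\,2^{(n-k)H\pm O(\sqrt{n-k}+\log n)}$ & $\Theta(\log n)$ for fixed $k\ge2$\\
 & & \textbf{this work} & \textbf{this work}\\
\hline
\end{tabular}
\end{table}

\subsection{Techniques}\label{sec:tech}

\subsubsection{Hidden Crosstalk}

Start from the junta that completely depolarizes the first $k$ qubits. Qubit $1$ then outputs a fair coin, and the other qubits emit an environment of effective dimension $M\approx4^k2^{(n-k)H}$. We replace the coin by the outcome of a random two-outcome measurement of that environment. The result is automatically a channel, whatever $\Lambda$ is, and with constant probability it is far from all juntas.

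The measurement is given by a Haar-random reflection, as in the quantum Paninski instance for states~\cite{OWr15}. The environment need not have a flat spectrum, so we perturb it block by block, as in~\cite{OWa25}. We take blocks of equal size and use the same reflection on all of them. This reduces the problem to one about a single unknown measurement.

\subsubsection{Adaptive Queries}

We bound how well the algorithm can predict its next answer from its quantum memory. Integration by parts expresses this through an operator $\sum_{i<l}s_iG_{il}$. Here $s_i=\pm1$ is the $i$-th answer, and $G_{il}$ acts on the $i$-th and $l$-th inputs. Matrix martingales control a similar sum for testers without quantum memory~\cite{CHLL22}. Our difficulty is that the $l$-th input is chosen after the signs are known and may be entangled with all earlier inputs. Replacing it by a fixed input restores the martingale property, but costs a factor $M$.

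We therefore write the sum as the derivative at zero of a product of exponentials. For imaginary arguments the product is unitary, and nothing is lost. Interpolating between the two bounds reduces the factor $M$ to $O(\sqrt{\log M})$.

\subsubsection{Upper Bounds}

The algorithms combine known tools. The general tester applies the Frobenius-norm test of~\cite{BOW19} to every candidate set $T$, and shares the copies among these tests as in~\cite{HLM17}. The tester for weak noise samples influences as in~\cite{AS07,BY23,BLY+25}. The learner uses random Pauli measurements~\cite{HKP20}, as~\cite{BEG24} does for states.

\section{Preliminary}\label{sec:pre}

We refer to~\cite{Wat18} for background. The adjoint of $A$ is $A^*$, the Schatten norms are $\norm{\cdot}_p$, and $Z$ is the Pauli matrix $\mathrm{diag}(1,-1)$. Inverses are taken on the support. An algorithm may interleave its queries with arbitrary channels on a workspace of any finite dimension.

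The Choi state of an $n$-qubit channel is $v(\Phi)=2^{-n}\sum_{x,y}\Phi(\ket x\bra y)\otimes\ket x\bra y$. If $\Phi$ has Kraus operators $L_a$, this equals $2^{-n}\sum_a\vect(L_a)\vect(L_a)^*$. We group the $j$-th output qubit with the $j$-th reference qubit and call the pair \emph{site} $j$. For $\tau=v(\Phi)$, the marginal $\tau_T$ on the sites in $T$ is again the Choi state of a channel.

Throughout, $m=n-k\ge1$ and $\nu=v(\Lambda)$. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\nu^{\otimes m}$, followed by zeros, and put
\[
\tail(r)=\sum_{i>r}p_i,\qquad\text{so that }\eta=\tail(1).
\]
We write $\KL(\rho\|\tau)=\Tr\rho(\ln\rho-\ln\tau)$. We use data processing, Pinsker's inequality $\frac12\norm{\rho-\tau}_1\le\sqrt{\KL(\rho\|\tau)/2}$, and the bound $\KL(\rho\|\tau)\le\Tr(\rho^2\tau^{-1})-1$ for $\rho$ supported within the support of $\tau$~\cite{TKR+10}.

\begin{fact}[Theorem 1.4 of~\cite{BOW19}]\label{fact:hs}
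Given $O(1/\xi^2)$ copies of each of two unknown states $\rho,\tau$ of any dimension, one can distinguish $\rho=\tau$ from $\norm{\rho-\tau}_2>\xi$ with probability at least $2/3$.
\end{fact}

\begin{fact}[Corollary 17 of~\cite{MM13}]\label{fact:conc}
Let $g$ be a real function on the $M\times M$ unitaries that is $L$-Lipschitz in the Frobenius norm. Under the Haar measure, $\Pr[g\ge\E g+x]\le\exp(-Mx^2/(12L^2))$ for all $x>0$.
\end{fact}

\begin{fact}[Gentle Measurement]\label{fact:gentle}
Let $\tau$ be a state on $A\otimes B$, let $u\in B$ be a unit vector, and let $f=1-u^*\tau_Bu$. Then $\frac12\norm{\tau-\tau_A\otimes uu^*}_1\le2\sqrt f$.
\end{fact}

Indeed, for $f<1$, projecting $B$ onto $u$ and normalizing gives a state $\tau'\otimes uu^*$ within trace distance $\sqrt f$ of $\tau$. Tracing out $B$ shows that $\tau'$ is within $\sqrt f$ of $\tau_A$.

\section{Hidden Measurements of the Environment}\label{sec:hidden}

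\subsection{Random Measurements}

\begin{definition}[Random Measurement]
Let $M\ge2$ be even and $0<\delta\le1/2$. A \emph{random reflection} is $O=U(Z\otimes I_{M/2})U^*$ with $U$ Haar-random. The oracle $\mathcal M_O$ consumes a register $\CC^M$, measures it with the effects $E_s=(I+s\delta O)/2$, and returns only the outcome $s\in\{\pm1\}$. The oracle $\mathcal M_0$ discards the register and returns a uniformly random sign.
\end{definition}

The reflection is drawn once and then used in every query. The next theorem is the core of the paper. It is proved in Appendix~\ref{app:key}.

\begin{theorem}[Detecting a Random Measurement]\label{thm:key}
For every $t$-query algorithm, the acceptance probability on $\mathcal M_0$ and the acceptance probability on $\mathcal M_O$, averaged over a random reflection $O$, differ by at most $9\delta^2t\sqrt{\ln M}/M$.
\end{theorem}

\subsection{Channels with Hidden Crosstalk}\label{sec:crosstalk}

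Let $\Psi$ be a channel on the qubits $2,\dots,n$. Write $\omega=v(\Psi)=\sum_a\omega_au_au_a^*$ with orthonormal $u_a$ and $\omega_a>0$. The matrices $L_a$ with $\vect(L_a)=\sqrt{2^{n-1}\omega_a}\,u_a$ are Kraus operators of $\Psi$. Hence $V_\Psi=\sum_aL_a\otimes\ket a$ is an isometry, with environment $\mathcal E=\mathrm{span}\{\ket a\}$.

\begin{definition}[Hidden Crosstalk]
For a Hermitian operator $F$ on $\mathcal E$ with $\norm F_\infty\le1$, let
\[
\Phi^F(\rho)=\sum_{s=\pm1}\frac{I+sZ}{2}\otimes\Tr_{\mathcal E}\Bigl[\Bigl(I\otimes\frac{I+sF}{2}\Bigr)V_\Psi(\Tr_1\rho)V_\Psi^*\Bigr].
\]
\end{definition}

This channel discards qubit $1$, runs $\Psi$, measures the environment, and writes the outcome into qubit $1$. In particular $\Phi^0=\Delta\otimes\Psi$, where $\Delta$ is the completely depolarizing qubit channel. Expanding $V_\Psi$ gives
\begin{equation}\label{eq:choi}
v(\Phi^F)=\frac{I\otimes I}{4}\otimes\omega+\frac{Z\otimes I}{4}\otimes X_F,
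\qquad
X_F=\sum_{a,a'}\bra{a'}F\ket a\sqrt{\omega_a\omega_{a'}}\;u_au_{a'}^*.
\end{equation}

\subsection{The Choice of Distance}\label{sec:distance}

The distance in~\cite{BY23} is $D(\Phi,\Psi)=\norm{v(\Phi)-v(\Psi)}_2/\sqrt2$. It satisfies $D\le\dist$, so our testers also work for $D$. For fixed non-unitary $\Lambda$, however, $D$ separates juntas from each other only at an exponentially small scale. At that scale testing is again exponentially hard, for a simple reason.

\begin{proposition}
Let $\zeta=\norm\nu_2^m$. Any two $(k,\Lambda)$-juntas are within $D$-distance $\zeta$. If $\zeta\le1/3$, testing at $D$-distance $\zeta$ requires $\Omega(1/\zeta)$ queries.
\end{proposition}

\begin{proof}
The Choi state of a junta has Frobenius norm at most $\zeta$, and states satisfy $\norm{\tau-\tau'}_2^2\le\norm\tau_2^2+\norm{\tau'}_2^2$. This gives the first claim. The Choi state of $(1-3\zeta)\Lambda^{\otimes n}+3\zeta\,\mathrm{id}$ has Frobenius norm at least $3\zeta$, so this channel has $D$-distance at least $\zeta$ from every junta. With $t$ queries it is distinguished from $\Lambda^{\otimes n}$ with advantage at most $3\zeta t$.
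\end{proof}

\section{Testing $(k,\Lambda)$-Junta Channels}\label{sec:testing}

\subsection{Lower Bound and Upper Bound}

Both bounds are governed by the number of eigenvalues needed to cover most of $\nu^{\otimes m}$.

\begin{theorem}[Bounds for Every Idle Channel]\label{thm:oneshot}
For every single-qubit channel $\Lambda$, all $1\le k<n$, $0<\vep\le1$ and integers $r\ge1$, the following hold with absolute constants.
\begin{enumerate}
\item If $\tail(r)\ge32\vep$, then $Q=\Omega\Bigl(\dfrac{4^k\,r\,\tail(r)^2}{\vep^2\sqrt{k+\log r}}\Bigr)$.
\item If $\tail(r)\le\vep/2$, then $Q=O\bigl(4^k\,r\log\binom nk/\vep^2\bigr)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} proves the first part and Appendix~\ref{app:upper} the second. The choice $r=1$ gives the second part of Theorem~\ref{thm:threshold}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $i$ with probability $p_i$. Then $-\log_2p_i$ is distributed as a sum of $m$ i.i.d.\ variables of mean $H$. By Chebyshev's inequality, there is $w=O(\sqrt m)$ such that it lies within $w$ of $mH$ except with probability at most $\vep/2$.

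For the upper bound, let $r$ count the indices with $p_i\ge2^{-mH-w}$. Then $1\le r\le2^{mH+w}$ and $\tail(r)\le\vep/2$, so $Q=O(n4^k2^{mH+w})$.

For the lower bound, let $r=\lfloor2^{mH-w-2}\rfloor$ if this is positive. The $r$ largest eigenvalues then sum to at most $\vep/2+r2^{-mH+w}\le1/2$, so $\tail(r)\ge1/2$. Otherwise let $r=1$, for which $\tail(r)\ge1-\lambda$. In both cases $\tail(r)\ge32\vep$ and $2^{mH-w-3}\le r<4^m$. Hence $Q=\Omega(4^k2^{mH-w}/\sqrt n)$.
\end{proof}

The hardness cannot in general be traced to the cost of certifying $\Lambda^{\otimes n}$. Let $\Lambda$ reset a qubit to $\ket0$, so that $H=1$. By Fact~\ref{fact:gentle}, applied with $B$ the output qubits, $O(1/\vep^2)$ queries certify $\Lambda^{\otimes n}$. This is the case $k=0$. For every $1\le k<n$ and fixed $\vep\le1/64$, in contrast, Theorem~\ref{thm:oneshot} with $r=2^{m-1}$ and $r=2^m$ gives $Q=2^{n+k}$ up to a factor $O(n)$.

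\subsection{Testing under Weak Noise}

Let $L$ be the Kraus operator of $\Lambda$ that belongs to a top eigenvector of $\nu$. Take a polar decomposition $L=U|L|$ with $U$ unitary, and put $u=\vect(U)/\sqrt2$. The next algorithm proves the first part of Theorem~\ref{thm:threshold}; see Appendix~\ref{app:weak}. For $U=I$, the probability of $S_i\not\subseteq T$ below is the influence $\mathrm{Inf}_{T^c}[\Phi]$ of~\cite{BY23}.

\begin{algorithm}[\textsc{Weak-Noise-Tester}]\label{alg:weak}
Let $t=\lceil Ck\log(2/\vep)/\vep^2\rceil$ for a large constant $C$.
\begin{enumerate}
\item For $i=1,\dots,t$, prepare $v(\Phi)$ and measure each site with $\{uu^*,I-uu^*\}$. Let $S_i$ be the set of sites that give the second outcome.
\item Accept if and only if some $k$-set $T$ contains all but at most $\vep^2t/10$ of the sets $S_i$.
\end{enumerate}
\end{algorithm}

\section{Learning $(k,\Lambda)$-Junta Channels}\label{sec:learning}

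Without noise, the Choi state of a junta has rank at most $4^k$, so $\dist\le2^kD$ between juntas. The learner of~\cite{BY23} therefore works in our distance too, at a cost independent of $n$. With noise, a qubit can belong to the junta only through its environment, and finding it takes about $\log n$ queries. The following algorithm matches this dependence on $n$. Appendix~\ref{app:learn} proves both parts of Theorem~\ref{thm:learn}.

\begin{algorithm}[\textsc{Noisy-Junta-Learner}]\label{alg:learn}
Let $\xi=\vep/16^k$.
\begin{enumerate}
\item Prepare $2^{O(k)}\log n/\vep^2$ copies of $v(\Phi)$. Measure every qubit in an independent, uniformly random Pauli basis.
\item Estimate $\Tr(Pv(\Phi))$ for every Pauli string $P$ supported on at most $2k$ sites.
\item Output any $(k,\Lambda)$-junta that agrees with all the estimates to within $\xi$.
\end{enumerate}
\end{algorithm}

\section{Conclusion}\label{sec:conclusion}

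At a small fixed distance, testing junta channels with $O(k)$ queries tolerates a small constant amount of noise in total over the idle qubits. A larger constant amount forces nearly $4^k$ queries, and a fixed amount per qubit multiplies this by about $2^{(n-k)H}$. We have not determined the complexity for $\vep^2/200<\eta<32\vep$, nor whether the factor $\sqrt{\ln M}$ in Theorem~\ref{thm:key} is needed. Our upper bounds count queries only. It would also be useful to find physical assumptions on the unknown channel that exclude hidden crosstalk and restore efficient testing.

\appendix

\section{Proof of Theorem~\ref{thm:key}}\label{app:key}

\subsection{Integration by Parts}

Let $\{B_a\}$ be an orthonormal basis of the Hermitian $M\times M$ matrices. Then $\sum_aB_aYB_a=(\Tr Y)I$ for every matrix $Y$, and $\sum_aB_a\otimes B_a$ is the swap operator $P$. For a matrix-valued polynomial $f$ in the entries of $O$, let $\partial_af$ be the derivative of $f(e^{i\theta B_a}Oe^{-i\theta B_a})$ at $\theta=0$. Thus $\partial_aO=i[B_a,O]$. Since $\Tr O=0$,
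\[
\sum_a\partial_a^2O=-\sum_a[B_a,[B_a,O]]=-2MO .
\]
The law of $O$ is invariant under conjugation, so $\E\,\partial_a(f\otimes\partial_aO)=0$. Summing over $a$ gives
\begin{equation}\label{eq:stein}
\E[f\otimes O]=\frac1{2M}\sum_a\E[\partial_af\otimes\partial_aO].
\end{equation}
Expanding the commutators and using $O^2=I$, we find
\[
G:=\frac14\sum_a\partial_aO\otimes\partial_aO=\frac12P(I-O\otimes O).
\]
So $G$ is Hermitian and $\norm G_\infty\le1$. Put $K_s=\sqrt{E_s}$. Each $\partial_aO$ anticommutes with $O$ and hence exchanges its two eigenspaces. On these, $K_s$ takes the values $\sqrt{(1\pm\delta)/2}$. Therefore
\begin{equation}\label{eq:KGK}
(K_s\otimes I)\,G\,(K_s\otimes I)=\frac{\sqrt{1-\delta^2}}{2}\,G\qquad\text{for both }s=\pm1.
\end{equation}

\subsection{A Martingale Bound for Adaptive Inputs}

We may assume that the algorithm stores all answers classically and discards nothing. Before query $l$ it then applies an isometry $V_l\colon W_{l-1}\to W_l\otimes A_l$, which depends on $s_1,\dots,s_{l-1}$. Here $W_l$ is the workspace, $W_0=\CC$, and $A_l=\CC^M$ is sent to the oracle. Fix $l$. For $s\in\{\pm1\}^{l-1}$ define
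\[
\psi^s=V_l\cdots V_1\in W_l\otimes A_1\otimes\cdots\otimes A_l,\qquad
K^s=\bigotimes_{i<l}K_{s_i},\qquad
\phi^s=K^s\psi^s,\qquad
S^s=\sum_{i<l}s_iG_{il}.
\]
The operator $K_{s_i}$ acts on $A_i$, and $G_{il}$ is $G$ acting on $A_i\otimes A_l$. The unit vectors $\psi^s$ do not depend on $O$. The number $\norm{\phi^s}^2$ is the probability of the answers $s$, so $\sum_s\norm{\phi^s}^2=1$.

\begin{lemma}\label{lem:mart}
For every fixed $O$, we have $\sum_s\norm{S^s\phi^s}^2\le30\,l\ln M$.
\end{lemma}

\begin{proof}
For $z\in\CC$ with real part $x$, let
\[
N^s(z)=e^{zs_{l-1}G_{l-1,l}}\cdots e^{zs_1G_{1,l}},\qquad \Gamma(z)=\bigoplus_sN^s(z)\phi^s .
\]
The vector-valued function $\Gamma$ is entire, and the sum in the lemma is $\norm{\Gamma'(0)}^2$. If $x=0$, every $N^s(z)$ is unitary, so $\norm{\Gamma(z)}=1$.

\emph{Replacing the last input.} Every positive semidefinite $Y$ on a space $\mathcal H\otimes\CC^M$ satisfies $Y\le M(\Tr_{\CC^M}Y)\otimes I$. Indeed, the right side is the sum of the conjugates of $Y$ by the $M^2$ Weyl operators on $\CC^M$, one of which is $I$. Apply this to $Y=N^s(z)^*N^s(z)$ and the register $A_l$. Let $\widetilde N^s(z)$ be $N^s(z)$ with $A_l$ replaced by a fresh register $A_0=\CC^M$. Then
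\begin{equation}\label{eq:fresh}
\norm{\Gamma(z)}^2\le M\sum_{c=1}^M\sum_s\norm{\widetilde N^s(z)(\phi^s\otimes\ket c_{A_0})}^2 .
\end{equation}

\emph{The martingale step.} Fix $c$. Put $\xi_0=\ket c$ and $\xi_i=e^{zs_iG_{i0}}K_{s_i}V_i\xi_{i-1}$ for $1\le i<l$. The operator $G_{i0}$ commutes with $V_j$ and $K_{s_j}$ for $j>i$, because they act on different registers. Hence $\widetilde N^s(z)(\phi^s\otimes\ket c)=V_l\xi_{l-1}$. By convexity, $e^{2xy}\le\cosh(2x)+y\sinh(2x)$ for $y\in[-1,1]$. Together with~\eqref{eq:KGK}, this gives
\[
\sum_{s_i=\pm1}K_{s_i}e^{2xs_iG_{i0}}K_{s_i}
\le\cosh(2x)\,I+\sinh(2x)\sum_{s_i=\pm1}s_iK_{s_i}G_{i0}K_{s_i}=\cosh(2x)\,I .
\]
The vector $V_i\xi_{i-1}$ does not depend on $s_i$. So $\sum_{s_i}\norm{\xi_i}^2\le\cosh(2x)\norm{\xi_{i-1}}^2\le e^{2x^2}\norm{\xi_{i-1}}^2$. Iterating and substituting into~\eqref{eq:fresh}, we obtain
\[
\norm{\Gamma(z)}\le Me^{lx^2}\qquad\text{for all }z\in\CC.
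\]

\emph{Interpolation.} Let $x_0=\sqrt{(\ln M)/l}$. Then $\norm{\Gamma(z)}\le M^2$ on the strip $|x|\le x_0$, and $\norm{\Gamma(z)}=1$ on its middle line. Apply Hadamard's three-lines theorem on each half of the strip, to the inner product of $\Gamma$ with an arbitrary unit vector. This yields
\[
\norm{\Gamma(z)}\le M^{2|x|/x_0}=e^{\theta|x|}\quad\text{for }|x|\le x_0,\qquad\text{where }\theta=2\sqrt{l\ln M}.
\]
Since $2\ln M>1$, the circle $|z|=1/\theta$ lies in the strip. Cauchy's estimate on this circle gives $\norm{\Gamma'(0)}\le e\theta$. Finally, $4e^2<30$.
\end{proof}

\subsection{The Growth of Relative Entropy}

Let $\rho_l$ be the state of the answers and the workspace after $l$ queries to $\mathcal M_O$, averaged over $O$. Let $\rho_l^0$ be the same state for $\mathcal M_0$. Write $\Tr_A$ for the trace over $A_1,\dots,A_l$, and put $f_s=\bigotimes_{i<l}E_{s_i}$. Separating the last answer, we have $\rho_l=\bigoplus_{s_l=\pm1}(\alpha+s_l\beta)/2$, where
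\[
\alpha=\E\bigoplus_s\Tr_A[\phi^s\phi^{s*}],\qquad
\beta=\delta\,\E\bigoplus_s\Tr_A[(f_s\otimes O)\psi^s\psi^{s*}].
\]
The operator $\beta$ is Hermitian and $-\alpha\le\beta\le\alpha$. Similarly $\rho_l^0=\alpha^0\otimes I/2$. One and the same channel, which applies $V_l$ and discards $A_l$, maps $\rho_{l-1}$ to $\alpha$ and $\rho^0_{l-1}$ to $\alpha^0$. Therefore
\begin{equation}\label{eq:chain}
\KL(\rho_l\|\rho_l^0)=\KL(\alpha\|\alpha^0)+\KL(\rho_l\|\alpha\otimes I/2)
\le\KL(\rho_{l-1}\|\rho_{l-1}^0)+\Tr(\beta\alpha^{-1}\beta).
\end{equation}
Here we used data processing and $\Tr[\rho_l^2(\alpha\otimes I/2)^{-1}]=1+\Tr(\beta\alpha^{-1}\beta)$.

We have $\partial_aE_{s_i}=s_i\delta\,\partial_aO/2$. The product rule and~\eqref{eq:KGK} give
\[
\sum_a\partial_af_s\otimes\partial_aO
=2\delta\sum_{i<l}s_iG_{il}\otimes\bigotimes_{j<l,\,j\ne i}E_{s_j}
=\frac{4\delta}{\sqrt{1-\delta^2}}\,K^sS^sK^s .
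\]
Insert this into~\eqref{eq:stein}. Since $K^s$ acts only on registers that are traced out, we may move it cyclically under $\Tr_A$. We obtain
\[
\beta=\kappa\,\E\bigoplus_s\Tr_A[S^s\phi^s\phi^{s*}],\qquad
\kappa=\frac{2\delta^2}{M\sqrt{1-\delta^2}} .
\]
Let $\gamma=\E\bigoplus_s\Tr_A[S^s\phi^s\phi^{s*}S^s]$. The block matrix $\left(\begin{smallmatrix}\alpha&\beta/\kappa\\ \beta/\kappa&\gamma\end{smallmatrix}\right)$ is positive semidefinite. Indeed, it arises from the outer products of the vectors $(\phi^s,S^s\phi^s)$ by partial traces, direct sums and averaging. Its Schur complement gives $\beta\alpha^{-1}\beta\le\kappa^2\gamma$. By Lemma~\ref{lem:mart} and $\delta\le1/2$,
\[
\Tr(\beta\alpha^{-1}\beta)\le\frac{16\delta^4}{3M^2}\cdot30\,l\ln M=\frac{160\,\delta^4\,l\ln M}{M^2}.
\]
Summing~\eqref{eq:chain} over $l\le t$ gives $\KL(\rho_t\|\rho_t^0)\le160\,\delta^4t^2\ln M/M^2$. Pinsker's inequality and $\sqrt{80}<9$ finish the proof. \qed

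\section{Lower Bound on Testing, Proof of Theorem~\ref{thm:oneshot}(1)}\label{app:lower}

\subsection{The Hard Channels}

Let $d$ be the even number in $\{r,r+1\}$, and put
\[
M=4^{k-1}d,\qquad \mu=d\sum_{b\ge1}p_{bd},\qquad \delta=16\vep/\mu .
\]
The $p_i$ are nonincreasing, so $\mu\ge\sum_{i\ge d}p_i\ge\tail(r)$. In particular $\delta\le1/2$. We regard $\CC^M$ as $(\CC^4)^{\otimes(k-1)}\otimes\CC^d$.

Apply Section~\ref{sec:crosstalk} to $\Psi=\Delta^{\otimes(k-1)}\otimes\Lambda^{\otimes m}$, so that $\Phi^0$ is a $(k,\Lambda)$-junta. Let $w_i$ be orthonormal eigenvectors of $\nu^{\otimes m}$ for the eigenvalues $p_i>0$. We choose
\[
u_{(x,i)}=\ket x\otimes w_i,\qquad \omega_{(x,i)}=4^{1-k}p_i,\qquad x\in[4]^{k-1}.
\]
For every $b$ with $p_{bd}>0$, define $C_b\colon\mathcal E\to\CC^M$ by
\[
C_b\ket{x,(b-1)d+j}=\sqrt{p_{bd}/p_{(b-1)d+j}}\;\ket{x,j}\qquad(j\in[d]),
\]
and let it vanish on the other basis vectors. Then $\sum_bC_b^*C_b\le I$. For a reflection $O$ on $\CC^M$, the hard channel is $\Phi^F$ with
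\[
F=F(O)=\delta\sum_bC_b^*OC_b .
\]

\begin{lemma}\label{lem:sim}
There is a one-query procedure, independent of $O$, that implements $\Phi^{F(O)}$ given $\mathcal M_O$ and implements $\Phi^0$ given $\mathcal M_0$.
\end{lemma}

\begin{proof}
Discard qubit $1$ and apply $V_\Psi$. Measure $\mathcal E$ with the Kraus operators $C_b$ and $C_\bot=(I-\sum_bC_b^*C_b)^{1/2}$. On outcome $b$, send the resulting register to the oracle and let $s$ be the answer. On outcome $\bot$, let $s$ be a uniform sign. Prepare qubit $1$ in the state $(I+sZ)/2$ and discard all auxiliary registers. The effect of $s$ on $\mathcal E$ is $\sum_bC_b^*E_sC_b+C_\bot^2/2=(I+sF)/2$. With $\mathcal M_0$ it is $I/2$.
\end{proof}

\subsection{Distance from All Juntas}

Call $O$ \emph{good} if, for each of the $k$ tensor factors of $\CC^M$, the partial trace of $O$ over that factor has trace norm at most $3M/4$.

\begin{lemma}\label{lem:good}
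A random reflection is good with probability at least $1/3$.
\end{lemma}

\begin{proof}
Let $O'$ be the partial trace over a factor of dimension $a$, and put $g=\norm{O'}_2/\sqrt{aM}$. By Cauchy--Schwarz, $\norm{O'}_1\le Mg$. Unitary invariance, $\Tr O=0$ and $\Tr O^2=M$ imply $\E[O\otimes O]=(MP-I)/(M^2-1)$, where $P$ is the swap. Taking the trace against the swap of the remaining factors gives
\[
\E g^2=\frac{(M/a)^2-1}{M^2-1}\le\frac1{a^2}.
\]
By Markov's inequality, $\Pr[g>3/4]$ is at most $4/9$ for the factor $\CC^d$ and at most $1/9$ for each factor $\CC^4$. This settles $k\le3$.

For $k\ge4$, note that $g$ is $(2/\sqrt M)$-Lipschitz in the unitary $U$ that defines $O$. For $a=4$ we have $\E g\le1/4$, so Fact~\ref{fact:conc} gives $\Pr[g>3/4]\le e^{-M^2/192}$. As $M\ge2\cdot4^{k-1}$, these $k-1$ probabilities sum to less than $2/9$.
\end{proof}

\begin{lemma}\label{lem:far}
If $O$ is good, then $\Phi^{F(O)}$ has distance at least $\vep$ from every $(k,\Lambda)$-junta.
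\end{lemma}

\begin{proof}
Let $\iota_b$ be the isometry $\ket{x,j}\mapsto\ket x\otimes w_{(b-1)d+j}$. By~\eqref{eq:choi},
\[
X:=X_F=\delta\,4^{1-k}\sum_bp_{bd}\;\iota_b\,O^{\mathsf T}\iota_b^* .
\]
The $\iota_b$ have orthogonal ranges, so $\norm X_1=\delta\mu$. Let $S$ be a single site in $\{2,\dots,k\}$, or the set $\{k+1,\dots,n\}$. In each summand, tracing out $S$ amounts to tracing out one tensor factor of $\CC^M$. Since $O$ is good,
\begin{equation}\label{eq:shrink}
\norm{\Tr_SX}_1\le\tfrac34\delta\mu .
\end{equation}
This also holds for $S=\{2,\dots,n\}$, because $\Tr X=0$.

Let $\Theta$ be a $(k,\Lambda)$-junta on a set $T$. Consider the map that multiplies site $1$ by $Z\otimes I$ and then traces it out. It does not increase the trace norm, and it sends $v(\Phi^F)$ to $X$. Let $Y$ be the image of $v(\Theta)$. We choose $S$ as follows.
\begin{itemize}
\item If $1\notin T$, let $S=\{2,\dots,n\}$.
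\item If $1\in T$ and $T\ne[k]$, let $S=\{j\}$ for some $j\in[k]\setminus T$.
\item If $T=[k]$, let $S=\{k+1,\dots,n\}$.
\end{itemize}
In each case $Y$ is the tensor product of a state on $S$ with an operator, possibly a scalar, on the other sites. Thus $\norm{\Tr_SY}_1=\norm Y_1$. By~\eqref{eq:shrink},
\[
\norm{X-Y}_1\ge\max\bigl\{\delta\mu-\norm Y_1,\ \norm Y_1-\tfrac34\delta\mu\bigr\}\ge\delta\mu/8 .
\]
Hence $\dist(\Phi^F,\Theta)\ge\delta\mu/16=\vep$.
\end{proof}

Now take a $t$-query tester. It accepts $\Phi^0$ with probability at least $9/10$. By Lemmas~\ref{lem:good} and~\ref{lem:far}, it accepts $\Phi^{F(O)}$ with average probability at most $2/3+1/30=7/10$. Lemma~\ref{lem:sim} and Theorem~\ref{thm:key} then give
\[
t\ge\frac{M}{45\,\delta^2\sqrt{\ln M}}=\Omega\Bigl(\frac{4^k\,r\,\tail(r)^2}{\vep^2\sqrt{k+\log r}}\Bigr),
\]
as claimed. \qed

\section{Upper Bounds on Testing}

\subsection{Proof of Theorem~\ref{thm:oneshot}(2)}\label{app:upper}

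Let $\tau=v(\Phi)$. For a $k$-set $T$, put $\tau^{(T)}=\tau_T\otimes\nu^{\otimes T^c}$. This is the Choi state of a $(k,\Lambda)$-junta, and it can be prepared from one copy of $\tau$. If $\Phi$ is a junta on $T$, then $\tau^{(T)}=\tau$.

Suppose that $\Phi$ is $\vep$-far from all juntas. We pass to the Frobenius norm by a low-rank argument like that of~\cite{BOW19}. Keeping the $r$ largest eigenvalues of $\nu^{\otimes T^c}$ splits $\tau^{(T)}$ as $\tau'+\tau''$. Both parts are positive semidefinite, $\tau'$ has rank at most $q=4^kr$, and $\Tr\tau''=\tail(r)$. The matrix $\tau'-\tau$ has at most $q$ positive eigenvalues. By Weyl's inequality, the $(q+i)$-th largest eigenvalue of $\tau^{(T)}-\tau$ is therefore at most the $i$-th largest eigenvalue of $\tau''$. Summing the positive eigenvalues gives
\[
\vep\le\tfrac12\norm{\tau^{(T)}-\tau}_1\le\sqrt q\,\norm{\tau^{(T)}-\tau}_2+\tail(r).
\]
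So $\norm{\tau^{(T)}-\tau}_2\ge\vep/(2\sqrt q)$ for every $T$.

By Fact~\ref{fact:hs} and majority voting, for each $T$ there is a test on $t=O(q\log\binom nk/\vep^2)$ copies of $\tau$ that distinguishes this case from $\tau^{(T)}=\tau$ with error at most $10^{-4}/\binom nk$. Let $Y_T$ be its accepting effect. Let $\Pi$ project onto the eigenvalues of $\sum_TY_T$ that are at least $10^{-3}$. Our tester prepares $\tau^{\otimes t}$, measures $\{\Pi,I-\Pi\}$, and accepts on $\Pi$.

If $\Phi$ is far, then $\Pi\le10^3\sum_TY_T$ shows that the tester accepts with probability at most $1/10$. If $\Phi$ is a junta on $T$, let $\psi$ purify $\tau^{\otimes t}$. Then
\[
\sqrt{1-10^{-4}}\le\norm{\sqrt{Y_T}\,\psi}\le\norm{\Pi\psi}+\norm{\sqrt{Y_T}(I-\Pi)\psi}\le\norm{\Pi\psi}+10^{-3/2},
\]
so $\norm{\Pi\psi}^2>9/10$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(1)}\label{app:weak}

We analyze Algorithm~\ref{alg:weak}. Since $|L|\le I$ and $\Tr|L|^2=2\lambda$, we have $u^*\nu u\ge(\Tr|L|)^2/4\ge\lambda^2$. Hence
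\begin{equation}\label{eq:overlap}
1-(u^*\nu u)^m\le1-(1-\eta)^2\le\vep^2/100 .
\end{equation}
Let $f(T)=\Pr[S_i\not\subseteq T]$. If $\Phi$ is a junta on $T$, then $f(T)\le\vep^2/100$ by~\eqref{eq:overlap}. By Markov's inequality the tester accepts with probability at least $9/10$.

Suppose that $\Phi$ is $\vep$-far. By~\eqref{eq:overlap}, $\nu^{\otimes m}$ is within trace distance $\vep/10$ of $(uu^*)^{\otimes m}$. For every $k$-set $T$, Fact~\ref{fact:gentle} then gives
\[
\vep\le\tfrac12\norm{\tau-\tau^{(T)}}_1\le2\sqrt{f(T)}+\vep/10 .
\]
Thus $f(T)\ge\vep^2/5$, and by monotonicity the same holds whenever $|T|\le k$.

We finish with a standard sample compression argument. If the tester accepts with a set $T$, replace $T$ by the union of the samples it contains. This union contains the same samples, and it equals $\bigcup_{i\in J}S_i$ for some $J\subseteq[t]$ with $|J|\le k$. There are at most $(et/k)^k$ such sets $J$. Fix one, and condition on its samples, assuming that their union has size at most $k$. At least $3t/4$ samples remain. Each of them independently fails to lie in the union with probability at least $\vep^2/5$. By the Chernoff bound, the probability that at most $\vep^2t/10$ of them fail is at most $e^{-\vep^2t/120}$. The tester therefore accepts with probability at most $(et/k)^ke^{-\vep^2t/120}$, which is below $1/10$ for large $C$. \qed

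\section{Bounds on Learning, Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\paragraph{Upper bound.}
Consider Algorithm~\ref{alg:learn} and a Pauli string $P$ acting on $w\le4k$ qubits. From each copy, record $3^w$ times the product of the outcomes on these qubits if all their bases match $P$, and record $0$ otherwise. This estimates $\Tr(Pv(\Phi))$ without bias and is bounded by $81^k$. There are at most $(16n)^{2k}$ relevant strings. By Hoeffding's inequality, $2^{O(k)}\log n/\vep^2$ copies make all estimates $\xi$-accurate with probability $9/10$. In that event $\Phi$ itself is an admissible output.

Let $\Theta$ be any admissible output, and let $S$ be the union of the junta sets of $\Phi$ and $\Theta$. Then $v(\Phi)-v(\Theta)=Y\otimes\nu^{\otimes S^c}$ for an operator $Y$ on at most $4k$ qubits. There are at most $256^k$ Pauli strings on these qubits, and each satisfies $|\Tr(PY)|\le2\xi$. By Cauchy--Schwarz and Parseval's identity,
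\[
\norm Y_1\le\Bigl(\sum_P|\Tr(PY)|^2\Bigr)^{1/2}\le16^k\cdot2\xi=2\vep .
\]

\paragraph{Lower bound.}
Apply Section~\ref{sec:crosstalk} to $\Psi=\Lambda^{\otimes(n-1)}$ with a product eigenbasis. An index is then a string $a=(a_2,\dots,a_n)$ of labels of eigenvectors of $\nu$. Fix one eigenvector with eigenvalue $\lambda$. Let $\chi(a_j)=1$ for its label and $\chi(a_j)=-1$ for all others. For $R\subseteq\{2,\dots,n\}$ of size $k-1$, let $F_R$ be diagonal with entries $\chi_R(a)=\prod_{j\in R}\chi(a_j)$.

By~\eqref{eq:choi}, $\Phi^{F_R}$ is a $(k,\Lambda)$-junta on $\{1\}\cup R$. For $R\ne R'$ the symmetric difference has even size at least $2$. Using $\lambda\ge1/4$, we get
\[
\dist(\Phi^{F_R},\Phi^{F_{R'}})=\Pr_{a\sim\omega}[\chi_R(a)\ne\chi_{R'}(a)]
=\frac{1-(2\lambda-1)^{|R\triangle R'|}}2\ge2\lambda(1-\lambda)\ge\frac{1-\lambda}2>2\vep .
\]
So the $\binom{n-1}{k-1}$ events ``the output is within $\vep$ of $\Phi^{F_R}$'' are disjoint. Moreover $\Phi^0=\frac12\Phi^{F_R}+\frac12\Phi^{-F_R}$. Hence, for a $t$-query learner, the probability of any event under $\Phi^0$ is at least $2^{-t}$ times its probability under $\Phi^{F_R}$. It follows that $\frac9{10}\,2^{-t}\binom{n-1}{k-1}\le1$, which gives the claimed bound. \qed

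\end{document}
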